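# Constructing Path Models of Any Density in Polynomial Time When the Coefficients Are Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the directed acyclic graphs that perfectly represent a distribution can require exponentially many conditional independence tests. We show that the sizes of regression coefficients can remove this obstacle. We give necessary and sufficient conditions for perfect representation that refer only to a list of conditioning sets, whose length is controlled by a parameter we call the disorder. Take a linear normal model on *any* acyclic graph, with no latent variables and arbitrary positive error variances. Suppose its coefficients are independent, with uniformly bounded densities and uniformly sub-Gaussian tails. Then with probability at least $1-\delta$ our algorithm recovers the equivalence class of the graph from the exact correlation matrix. The number of arithmetic operations is polynomial in the number of variables and in $1/\delta$. For arbitrary perfectly representable normal distributions, no polynomial-time algorithm exists unless NP = RP.

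## 1. Introduction

A directed acyclic graph (DAG) *perfectly represents* a distribution $P$ if its d-separation relations are exactly the conditional independence relations of $P$. The Path Model Construction Algorithm of Spirtes, Glymour, Scheines and Sorensen (1990) finds these graphs. It rests on Theorem 5 of their report, which characterizes the perfect representations by two conditions, each ranging over all conditioning sets. Their Theorem 4 adds that a linear normal model with randomly drawn parameters is almost surely perfectly represented by its graph. Together the two theorems give an exponential-time procedure for randomly parameterized models.

This paper has three aims:

1. Replace the characterization by one that uses a short list of conditioning sets.
2. Prove that a list of polynomial length suffices with high probability, for every DAG, when the coefficients are independent with bounded densities and sub-Gaussian tails.
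3. Show that some assumption about the parameters is needed, unless NP = RP.

Section 2 states the results, and the Technical Appendix proves them. Throughout, there are $n$ variables, all measured, and population quantities are known exactly.

### 1.1 The Problem

Choose variables $x,y$ and a set $S$ of other variables. Order the variables with $S$ first, then $x$ and $y$, then the rest. Let $G_{x,y,S}$ contain every forward edge except $x\to y$. The members of $S$ are common parents of $x$ and $y$, and the remaining variables are common children. So the only d-separation of two vertices is that of $x$ from $y$ by $S$.

There are $\binom n2 2^{n-2}$ choices, and each differs from a complete graph in the outcome of a single test. Suppose a procedure learns only which partial correlations vanish, and is right on every graph with probability at least $2/3$. On the complete graph it must perform each of these tests with probability at least $1/3$. Random coefficients do not help, since they almost surely leave every outcome unchanged.

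A faster procedure must therefore use the values of the nonvanishing correlations to decide where to look for the vanishing ones.

### 1.2 Earlier Procedures

The characterization of equivalent DAGs by adjacencies and unshielded colliders is due to Verma and Pearl (1990). The PC algorithm reduces the search to $n^{O(\Delta)}$ tests for maximum degree $\Delta$ (Spirtes, Glymour and Scheines 2000). Mokhtarian et al. (2021) eliminate one vertex at a time, at a cost exponential in the largest number of parents. Franquesa Monés, Zhang and Uhler (2026) use $n^{O(s)}$ tests, where $s$ is the size of the largest clique of reversible edges. Following Zhang, Shiragur and Uhler (2024), they also prove that $2^{\Omega(s)}$ tests are necessary. The example above is an instance of that argument.

Polynomial-time procedures for linear normal models are known when the error variances are equal, or satisfy inequalities that single out a source or sink (Ghoshal and Honorio 2018; Chen, Drton and Wang 2019). We impose no condition on the error variances. We know of no earlier subexponential guarantee covering all DAGs with arbitrary error variances, even for random coefficients.

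We borrow three ideas. Eliminating a vertex that is a sink of some equivalent graph is the method of Mokhtarian et al., and our procedure with unrestricted lists is a variant of theirs. Reisach et al. (2021, 2023) observed that variances and squared multiple correlations tend to grow along the causal order of simulated models, and used this for sorting heuristics. Allowing an arbitrary structure with random numbers of bounded density is the approach of smoothed analysis (Spielman and Teng 2004; Beier and Vöcking 2004). Our contribution is to show that a scale-free ranking makes so few mistakes, on the sets that matter, that they can all be enumerated and corrected by exact tests.

## 2. Results

We address three questions:

1. Which conditioning sets must be examined?
2. How many are there when the coefficients are random?
3. Can the randomness be dispensed with?

Theorems I, II and III answer them in turn. We assume that $P$ has a nonsingular covariance matrix.

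### 2.1 Short Lists of Conditioning Sets

Call a set $S$ **solid** if every two of its members are dependent given the rest of $S$. For $v\in A$, the **blanket** $N_A(v)$ consists of $v$ and every $u\in A$ that is dependent on $v$ given the rest of $A$. For normal variables, both notions are read from the zeros of an inverted correlation submatrix.

Given a set $Q$ and $w\in Q$, regress $w$ on $Q\setminus\{w\}$. Rank the regressors by the absolute values of their standardized coefficients, with larger values above smaller ones and ties broken by a fixed rule. The **cost** of a set $S\subseteq Q\setminus\{w\}$ is

$$
\operatorname{cost}_{Q,w}(S)=\prod_{c\in Q\setminus(S\cup\{w\})}\bigl(1+\#\{u\in S: u\text{ is ranked above }c\}\bigr).
$$

For example, if the ranking from the bottom is $a,b,c,d,e$, then $\{a,b,c\}$ costs 1 and $\{a,b,d\}$ costs 2.

For $B\ge1$, the **list** $\mathcal L_B(Q)$ consists of $Q$ itself and all $S\subset Q$ with $\operatorname{cost}_{Q,w}(S)\le B$ for some $w\in Q\setminus S$. It has $O(n^2B^{1+\varepsilon})$ members for every fixed $\varepsilon>0$ (Lemma 2).

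Suppose $P$ is perfectly representable. An edge is **reversible** if it has opposite directions in two perfect representations. The reversible edges partition the vertices into connected **components**. All vertices of a component $\tau$ have the same parents outside $\tau$, and we call this set $\operatorname{base}(\tau)$.

The **disorder** $D(P)$ is the least $B\ge1$ such that

$$
\operatorname{base}(\tau)\in\mathcal L_B(\operatorname{base}(\tau)\cup W)
$$

for every component $\tau$ and every maximal clique $W$ of $\tau$. Each relevant cost has $|W|-1$ factors, none larger than $n$. Hence $D(P)\le n^{s-1}$ always holds.

### 2.2 Construction of Path Models

Suppose the last vertices $v_{i+1},\dots,v_n$ of an ordering have been chosen. For $l\ge i$, let $A_l$ be the set of all variables other than $v_{l+1},\dots,v_n$. For $l>i$, put $Q_l=N_{A_l}(v_l)$.

A vertex $v\in A_i$ with blanket $N=N_{A_i}(v)$ **passes** if every set $S$ satisfying

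$$
v\in S\subseteq N,\qquad S\in\mathcal L_B(N)\cup\mathcal L_B(Q_{i+1})\cup\dots\cup\mathcal L_B(Q_n)
$$

is solid.

**Ranked Construction Algorithm.** For $i=n,n-1,\dots,1$:

1. Compute the blanket of each vertex in $A_i$, and the list of each blanket.
2. Let $v_i$ be any vertex that passes. If there is none, stop.
3. Make the other members of $N_{A_i}(v_i)$ the parents of $v_i$.

**Theorem I:** Let $P$ be perfectly representable and let $B\ge D(P)$. A DAG $H$ with topological order $v_1,\dots,v_n$ perfectly represents $P$ if and only if, for every $i$:

1. the parents of $v_i$ in $H$ are the other members of $N_{A_i}(v_i)$;
2. $v_i$ passes.

The algorithm returns such a graph. For every fixed $\varepsilon>0$, it uses $O(n^6B^{1+\varepsilon})$ independence tests. For normal $P$ it needs only the correlation matrix and $O(n^7B^{1+\varepsilon})$ arithmetic operations and comparisons.

The other perfect representations are the DAGs with the same adjacencies and unshielded colliders as the output. Given $s$, the choice $B=n^{s-1}$ recovers the bound $n^{O(s)}$. The next theorem shows that for random coefficients the dependence on $s$ disappears.

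### 2.3 Random Coefficients

**Theorem II:** Let $G$ be any DAG on $n$ vertices. Let $P$ be the distribution of

$$
X_v=\sum_{u\to v}\beta_{uv}X_u+e_v,
$$

where the errors are independent and normal, with arbitrary fixed positive variances. Suppose the coefficients are independent, each has a density bounded by $L$, and each satisfies $E\exp(\beta_{uv}^2/M^2)\le2$. Then $G$ almost surely perfectly represents $P$, and

$$
\Pr\bigl(D(P)>B\bigr)\le C\,n\,B^{-1/6}\qquad(B\ge1),
$$

where $C$ depends only on $L$ and $M$.

Consequently, for $0<\delta<1$, the algorithm with $B=(Cn/\delta)^6$ recovers the equivalence class of $G$ from the exact correlation matrix with probability at least $1-\delta$. It uses

$$
O\bigl(n^7(n/\delta)^{6+\varepsilon}\bigr)
$$

operations, where the implied constant depends only on $L$, $M$ and $\varepsilon>0$.

If the tail condition is replaced by $|\beta_{uv}|\le M$, then $1/6$ can be replaced by any $\gamma\in(0,1/2)$, with $C$ depending also on $\gamma$. In that case $O(n^7(n/\delta)^{2+\varepsilon})$ operations suffice.

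The coefficients need not be identically distributed or centered. The theorem covers coefficients uniform on $[-1,1]$, and arbitrary bounded coefficients perturbed by independent normal noise of fixed variance. The degree of the polynomial does not depend on $L$ or $M$. The variables may also be reported in arbitrary unknown units, because only correlations are used.

The reason for the bound is as follows. A random combination of several variables is unlikely to have a variance much smaller than the sum of their variances. Along a clique these sums therefore grow geometrically, and only the first few vertices of the clique are likely to be confused with its base. The standardized coefficients in the equation of the last vertex reveal the variances up to independent random factors.

### 2.4 Arbitrary Coefficients

**Theorem III:** Suppose an algorithm, given the integer covariance matrix of any perfectly representable normal distribution, finds a perfect representation in time polynomial in the length of the input. Then NP = RP.

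Chickering, Heckerman and Meek (2004) proved that large-sample structure learning is hard, using discrete distributions generated with hidden variables. In Theorem III the distribution of the measured variables itself has a perfect representation.

## 3. Work Remaining

1. The results concern exact correlations. We give no bound on the sample size needed to apply them.
2. Theorem II holds $L$ and $M$ fixed. It gives no polynomial bound when the coefficients shrink with the number of parents, because the proof relies on growth of variance along cliques.
3. The algorithm does not certify that $B\ge D(P)$. When $B$ is too small its answer may be wrong.
4. We do not treat latent variables or feedback.

## TECHNICAL APPENDIX

### A.1 Graphs and Perfect Representations

**Definition.** In a DAG, $\operatorname{pa}(v)$ is the set of parents of $v$, and $\operatorname{fa}(v)=\operatorname{pa}(v)\cup\{v\}$ is its **family**. An edge $u\to v$ is **covered** if $\operatorname{pa}(v)=\operatorname{fa}(u)$.

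Fix a perfect representation of $P$ and a topological order. We use four standard facts.

**(F1)** Let $I$ be an initial segment of the order and let $v\in I$. Then $N_I(v)$ is the union of the families of $v$ and of its children in $I$. Moreover, $v$ is independent of $I\setminus N_I(v)$ given $N_I(v)\setminus\{v\}$ (Pearl 1988). By weak union and decomposition, a solid set $S$ with $N_I(v)\subseteq S\subseteq I$ must therefore equal $N_I(v)$.

**(F2)** If $v\in S\subseteq\operatorname{fa}(v)$, then $S$ is solid. Indeed, any two members of $S$ are either adjacent or have their common child $v$ in the conditioning set.

**(F3)** Reversing a covered edge gives another perfect representation (Chickering 1995).

**(F4)** For each component $\tau$ there is a set $\operatorname{base}(\tau)$, disjoint from $\tau$, with the following property. In every perfect representation, the parents of each $v\in\tau$ are $\operatorname{base}(\tau)$ together with a clique of $\tau$, possibly empty.

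Fact (F4) follows from Theorem 4.1 of Andersson, Madigan and Perlman (1997). The graph obtained by leaving the reversible edges undirected is a chain graph with no induced $a\to b-c$, and the edges of an unshielded collider are never reversible.

### A.2 The Construction Algorithm

**Definition.** A sequence $v_{i+1},\dots,v_n$ is **admissible** if it is the end of a topological order of some perfect representation of $P$.

By (F1), the family of $v_l$ in any such representation is $Q_l$, for each $l>i$.

**Lemma 1:** Let $B\ge D(P)$ and let $v_{i+1},\dots,v_n$ be admissible. A vertex $v\in A_i$ passes if and only if $v,v_{i+1},\dots,v_n$ is admissible.

*Proof.* Write $A=A_i$ and $N=N_A(v)$. If the longer sequence is admissible, then $N$ is the family of $v$ in a perfect representation, so $v$ passes by (F2).

Conversely, suppose $v$ passes. Fix a perfect representation and a topological order ending in $v_{i+1},\dots,v_n$. Let $c_1,\dots,c_k$ be the children of $v$ in $A$, in that order, and put $c_0=v$. Define

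$$
S_j=N\setminus\{c_{j+1},\dots,c_k\},\qquad 0\le j\le k.
$$

*Step 1: if $S_j,\dots,S_k$ are solid, then $S_j=\operatorname{fa}(c_j)$.*

Use downward induction on $j$. If $j=k$, let $I=A$. Otherwise let $I$ be the set of vertices preceding $c_{j+1}$. In both cases $S_j\subseteq I$, since for $j<k$ the induction hypothesis gives $S_j=\operatorname{pa}(c_{j+1})$. Also

$$
N_I(v)=\operatorname{fa}(c_0)\cup\dots\cup\operatorname{fa}(c_j)\subseteq S_j.
$$

By (F1), $S_j$ equals this union, so its last vertex is $c_j$. Apply (F1) again, to $c_j$ and the initial segment ending at $c_j$. This gives $S_j=\operatorname{fa}(c_j)$.

*Step 2: every $S_j$ is solid.*

The set $S_k=N$ is solid because $N\in\mathcal L_B(N)$. Suppose $j<k$ is the largest index for which $S_j$ is not solid. By Step 1, $S_j=\operatorname{pa}(c_{j+1})$, and the edges $c_l\to c_{l+1}$ for $j<l<k$ are covered. By (F3), the vertices $c_{j+1},\dots,c_k$ lie in one component $\tau$.

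By (F4), $S_j$ consists of $\operatorname{base}(\tau)$ and a clique of $\tau$. If that clique were nonempty, its last vertex would be a child of all other members of $S_j$, and $S_j$ would be solid by (F2). Hence

$$
S_j=\operatorname{base}(\tau).
$$

In particular $v\in\operatorname{base}(\tau)$, so every vertex of $\tau\cap A$ is a child of $v$ lying outside $S_j$. Thus $\tau\cap A=\{c_{j+1},\dots,c_k\}$, which is a clique by Step 1. There are two cases.

- If $\tau\subseteq A$, then $\tau$ is a clique and $N=\operatorname{base}(\tau)\cup\tau$. Since $B\ge D(P)$, we have $S_j\in\mathcal L_B(N)$.
- Otherwise the last vertex of $\tau$ is some $v_l$ with $l>i$. All its neighbors in $\tau$ are its parents. By (F4) they form, together with $v_l$, a clique $W$, which is therefore maximal in $\tau$. Then $Q_l=\operatorname{base}(\tau)\cup W$, so $S_j\in\mathcal L_B(Q_l)$.

In either case $S_j$ is listed, is not solid, and satisfies $v\in S_j\subseteq N$. This contradicts the assumption that $v$ passes.

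*Step 3: $v$ can be placed last in $A$.*

We now have $\operatorname{fa}(c_j)=S_j$ for all $j$. Reverse $v\to c_1,\dots,v\to c_k$ in turn. When $v\to c_j$ is reached, the family of $v$ is $S_{j-1}=\operatorname{pa}(c_j)$, so the edge is covered. By (F3) the final graph is a perfect representation. In it $v$ has no child in $A$, and only edges within $A$ have changed. It therefore has a topological order ending in $v,v_{i+1},\dots,v_n$. ∎

**Lemma 2:** For fixed $\varepsilon>0$, the list $\mathcal L_B(Q)$ has $O(n^2B^{1+\varepsilon})$ members. It can be generated in $O(n^3B^{1+\varepsilon})$ operations.

*Proof.* Fix $w$ and $|S|$, for which there are at most $n^2$ choices. Take the omitted regressors from the top of the ranking downward. Let $k_1\le k_2\le\cdots$ be the numbers of members of $S$ above them. The $j$th omitted regressor is in position $j+k_j$ from the top. Hence $S$ is determined by the multiset of those factors $1+k_j$ that exceed 1.

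Let $\sigma=1+\varepsilon$. The number of multisets of integers at least 2 with product at most $B$ is at most

$$
\sum_{\text{all multisets}}\left(\frac{B}{\text{product}}\right)^{\sigma}
=B^\sigma\prod_{m\ge2}(1-m^{-\sigma})^{-1}=O(B^\sigma).
$$

These multisets can be generated by appending factors in nondecreasing order. Each is converted to a set, or discarded as infeasible, in $O(n)$ operations. All the rankings come from one inversion of the correlation matrix of $Q$. ∎

**Proof of Theorem I.** If $H$ perfectly represents $P$, condition 1 follows from (F1) and condition 2 from (F2).

Conversely, suppose both conditions hold. The empty sequence is admissible, so Lemma 1 shows by induction that $v_1,\dots,v_n$ is admissible. The corresponding perfect representation has families $Q_1,\dots,Q_n$. By condition 1 it is $H$.

Every admissible sequence of length less than $n$ has an admissible extension. By Lemma 1 the algorithm therefore never stops early, and its output satisfies both conditions.

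At most $n^2$ blankets arise, and their lists contain $O(n^4B^{1+\varepsilon})$ sets in all. Deciding whether a set is solid takes $O(n^2)$ tests, or one matrix inversion in the normal case. These answers are stored. Each of the at most $n^2$ candidates is compared with $O(n^3B^{1+\varepsilon})$ stored sets, at $O(n)$ operations per set. This gives the stated bounds, whether or not $B\ge D(P)$. ∎

### A.3 The Disorder of a Random Model

Assume the hypotheses of Theorem II. The symbols $E$ and $\Pr$ refer to the random coefficients. Write $V_u$ for the variance of $X_u$ given the coefficients.

We use the following result, Theorem 1.2 of Rudelson and Vershynin (2015), which they derive from theorems of Rogozin and Ball. If $\beta_1,\dots,\beta_r$ are independent with densities bounded by $L$, and $\sum a_i^2=1$, then $\sum a_i\beta_i$ has density bounded by $\sqrt2L$.

We also use the elementary bound

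$$
E|\xi|^{-2q}\le\frac{(2K)^{2q}}{1-2q}\qquad(0<q<1/2)\tag{1}
$$

for a variable $\xi$ with density bounded by $K$. The extremal case is the uniform distribution on $[-1/(2K),1/(2K)]$.

**Lemma 3:** Let $U$ be a nonempty set of parents of $c$, and let $Y=V_c/\sum_{u\in U}V_u$. Condition on all coefficients except $\beta=(\beta_{uc})_{u\in U}$. Then, for $0<q<1/2$,

$$
E\,Y^{-q}\le\frac{(2\sqrt2L)^{2q}}{1-2q}.
$$

*Proof.* Write $X_c=\beta\cdot X_U+Z$. By acyclicity, neither $X_U$ nor $Z$ depends on $\beta$. Let the covariance matrix of $X_U$ have eigenvalues $\lambda_i>0$ and orthonormal eigenvectors $f_i$. Put $T=\sum_i\lambda_i=\sum_{u\in U}V_u$.

The variables $F_i=f_i\cdot X_U/\sqrt{\lambda_i}$ are uncorrelated with unit variance. Bessel's inequality gives

$$
V_c\ge\sum_i\operatorname{Cov}(X_c,F_i)^2=\sum_i\lambda_i\xi_i^2,
\qquad
\xi_i=f_i\cdot\beta+\frac{\operatorname{Cov}(Z,F_i)}{\sqrt{\lambda_i}}.
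$$

Each $\xi_i$ has density bounded by $\sqrt2L$. By convexity, $Y^{-q}\le\sum_i(\lambda_i/T)|\xi_i|^{-2q}$. Now apply (1). ∎

The next lemma is the main estimate. Its bound does not depend on the size of the clique or of its base.

**Lemma 4:** Suppose the parents of $w$ in $G$ consist of a set $\Pi$ and further vertices $c_1,\dots,c_m$, where

$$
\Pi\cup\{c_1,\dots,c_{j-1}\}\subseteq\operatorname{pa}(c_j)\qquad(1\le j\le m).
$$

Let $\kappa=\operatorname{cost}_{\operatorname{fa}(w),w}(\Pi)$. Then $E\,\kappa^{1/6}\le C(L,M)$. If all coefficients are bounded by $M$, then $E\,\kappa^\gamma\le C(L,M,\gamma)$ for every $\gamma\in(0,1/2)$.

*Proof.* If $\Pi$ is empty or $m=0$, then $\kappa=1$. Assume otherwise, and fix $\gamma,p>0$ with $\gamma+p<1/2$.

*Step 1: a bound on each factor of the cost.* Define

$$
T_j=\sum_{u\in\Pi}V_u+\sum_{l\le j}V_{c_l},\qquad
Y_j=\frac{V_{c_j}}{T_{j-1}},\qquad
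\Theta=\frac1{T_0}\sum_{u\in\Pi}\beta_{uw}^2V_u.
$$

The regression of $w$ on its parents has coefficients $\beta_{uw}$, so the parents are ranked by $\beta_{uw}^2V_u$. If $k_j$ members of $\Pi$ are ranked above $c_j$, then

$$
k_j\,\beta_{c_jw}^2V_{c_j}\le\Theta T_0.
$$

Put

$$
z_j=(T_0/T_j)^\gamma,\qquad
R_j=\left(\frac{\Theta}{\beta_{c_jw}^2Y_j}\right)^{\gamma},\qquad
\eta_j=1-(1+Y_j)^{-\gamma}.
$$

Then $z_0=1$, $z_j=z_{j-1}(1-\eta_j)$ and $k_j^\gamma\le z_{j-1}R_j$. Since $(1+k)^\gamma\le1+k^\gamma$,

$$
\kappa^\gamma\le\prod_{j=1}^m(1+z_{j-1}R_j).\tag{2}
$$

*Step 2: conditional moments.* Fix a topological order of $G$. For $j\le m$, let $\mathcal F_j$ be the $\sigma$-field generated by:

- the coefficients of all edges into vertices preceding $c_j$;
- the coefficients $\beta_{uw}$ with $u\in\Pi\cup\{c_1,\dots,c_{j-1}\}$.

Let $\mathcal F_{m+1}$ be generated by all the coefficients, and write $E_j$ for expectation given $\mathcal F_j$.

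The variable $\Theta$ is $\mathcal F_1$-measurable, and $z_j$, $R_j$ and $\eta_j$ are $\mathcal F_{j+1}$-measurable. Given $\mathcal F_j$, the ratio $Y_j$ depends only on the coefficients into $c_j$. It is therefore conditionally independent of $\beta_{c_jw}$, and Lemma 3 bounds its conditional negative moments.

By concavity,

$$
\eta_j\ge(1-2^{-\gamma})\min(Y_j,1)\ge\tfrac\gamma2\min(Y_j,1),
$$

so $\eta_j^{-p}\le(2/\gamma)^p(1+Y_j^{-p})$. Apply Lemma 3 with $q=p$, $q=\gamma$ and $q=\gamma+p$, and apply (1) to $\beta_{c_jw}$. This gives

$$
E_j\bigl[(1+R_j)\eta_j^{-p}\bigr]\le h,\qquad h=C_0(1+\Theta^\gamma),\tag{3}
$$

where $C_0$ depends only on $L$, $\gamma$ and $p$. In particular $E_jR_j\le h$, because $\eta_j\le1$.

*Step 3: a supermartingale.* Set

$$
t_0=(2h)^{1/p},\qquad a=2ht_0=(2h)^{1+1/p}.
$$

Both are $\mathcal F_1$-measurable. Since $e^{-x}\le x^{-p}$ for $x>0$, inequality (3) gives

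$$
E_j\bigl[(1+R_j)e^{-t_0\eta_j}\bigr]\le\tfrac12.\tag{4}
$$

We claim that, for $z=z_{j-1}\in(0,1]$,

$$
E_j\bigl[(1+zR_j)e^{-az\eta_j}\bigr]\le1.\tag{5}
$$

If $az\ge t_0$, this follows from (4). If $az<t_0$, convexity of the exponential and (4) give

$$
E_j\,e^{-az\eta_j}\le1-\frac{az}{t_0}+\frac{az}{2t_0}=1-hz.
$$

The remaining term of (5) is at most $zE_jR_j\le hz$. This proves the claim.

Now put

$$
\Phi_j=e^{az_j}\prod_{l\le j}(1+z_{l-1}R_l).
$$

Then $\Phi_j/\Phi_{j-1}=(1+z_{j-1}R_j)e^{-az_{j-1}\eta_j}$, so (5) gives $E_j\Phi_j\le\Phi_{j-1}$. Together with (2), this yields

$$
E_1\kappa^\gamma\le E_1\Phi_m\le\Phi_0=e^a.\tag{6}
$$

*Step 4: averaging over $\Theta$.* If the coefficients are bounded by $M$, then $\Theta\le M^2$. Taking $p=(1/2-\gamma)/2$ in (6) proves the second assertion.

For the first assertion take $\gamma=1/6$ and $p=1/4$. Then

$$
a=(2C_0)^5(1+\Theta^{1/6})^5\le C_1+\Theta/M^2,
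$$

where $C_1$ depends only on $L$ and $M$. The variable $\Theta$ is a convex combination of the $\beta_{uw}^2$, with weights independent of the coefficients into $w$. Jensen's inequality gives $E\exp(\Theta/M^2)\le2$. Hence $E\,\kappa^{1/6}\le2e^{C_1}$. ∎

**Proof of Theorem II.** The coefficients and error variances for which $G$ fails to represent $P$ perfectly form a Lebesgue null set (Spirtes et al. 1990, Theorem 4; proved as Theorem 3.2 in Spirtes, Glymour and Scheines 2000). By Fubini's theorem, the exceptional coefficients form a null set for at least one choice of error variances. Rescaling the variables carries this choice to any other. It preserves independence relations and acts on the coefficients by an invertible linear map. So $G$ almost surely perfectly represents $P$ for the given error variances.

The components and their maximal cliques are then determined by $G$ and are not random. Let $W$ be a maximal clique of a component $\tau$, with vertices $c_1,\dots,c_m,w$ in topological order. By (F4), $\operatorname{fa}(w)\cap\tau$ is a clique containing $W$. Thus

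$$
\operatorname{fa}(w)=\operatorname{base}(\tau)\cup W.
$$

In particular $w$ determines $(\tau,W)$, so there are at most $n$ such pairs.

By (F4), Lemma 4 applies with $\Pi=\operatorname{base}(\tau)$. Markov's inequality shows that the corresponding cost exceeds $B$ with probability at most $CB^{-1/6}$. For bounded coefficients the bound is $CB^{-\gamma}$. Summing over the pairs gives the bounds on $D(P)$. The remaining assertions follow from Theorem I, taking $B=(Cn/\delta)^{1/\gamma}$ with $\gamma$ close to $1/2$ in the bounded case. ∎

### A.4 Hardness for Arbitrary Coefficients

**Proof of Theorem III.** Valiant and Vazirani (1986) proved that NP = RP if satisfiability can be decided in polynomial time for formulas with at most one satisfying assignment. The standard reduction from satisfiability to Subset Sum can be made to preserve the number of solutions. It therefore suffices to decide Subset Sum for positive integers $r_1,\dots,r_m$ and a positive target $r$, given that there is at most one solution.

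Fix $k\in\{1,\dots,m\}$ and put

$$
K=1+r+\sum_i r_i,\qquad t=kK+r,\qquad b_0=0,\qquad b_i=K+r_i\quad(i\ge1).
$$

Let $\alpha=t+\max_i b_i$. Define a covariance matrix on $X_0,\dots,X_m,Y$ by

$$
\operatorname{Var}X_i=2,\qquad \operatorname{Cov}(X_i,X_j)=1\quad(i\ne j),
$$

$$
\operatorname{Cov}(X_i,Y)=t+b_i,\qquad \operatorname{Var}Y=(2m+3)\alpha^2.
$$

For $S\subseteq\{0,\dots,m\}$, the covariance matrix of $X_S$ is the identity plus the matrix of ones. Its inverse has eigenvalues at most 1, so

$$
\operatorname{Var}(Y\mid X_S)\ge(2m+3)\alpha^2-(m+1)\alpha^2=(m+2)\alpha^2.
$$

In particular the whole matrix is positive definite. For distinct $i,j\notin S$,

$$
\operatorname{Cov}(X_i,X_j\mid X_S)=\frac1{1+|S|},
$$

$$
\operatorname{Cov}(X_i,Y\mid X_S)=t+b_i-\frac{\sum_{l\in S}(t+b_l)}{1+|S|}
=\frac{t+(1+|S|)b_i-\sum_{l\in S}b_l}{1+|S|}.\tag{7}
$$

The quantity (7) is a difference of two numbers in $[0,\alpha]$, so its absolute value is at most $\alpha$. Hence

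$$
\operatorname{Cov}(X_i,X_j\mid X_S,Y)\ge\frac1{1+|S|}-\frac1{m+2}>0.
$$

For $i\ge1$, (7) is positive, because $\sum_{l\in S}b_l<(1+|S|)K$. For $i=0$, it vanishes exactly when $\sum_{l\in S}b_l=t$. This holds exactly when $|S|=k$ and $\sum_{l\in S}r_l=r$.

For normal distributions, as for d-separation, independence of two sets is equivalent to independence of all their pairs given the same conditioning set. If there is no solution of size $k$, a complete DAG therefore perfectly represents the distribution. If there is one solution $S$ of size $k$, the graph $G_{X_0,Y,X_S}$ of Section 1.1 does.

Run the assumed algorithm for each $k$. The Subset Sum instance has a solution if and only if one of the returned graphs is incomplete. ∎
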